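# Freeze First or Sample First? The Price of a Source-Only Head in Continual Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-head adaptation trains a head on $n$ source points, freezes it, and then samples a replay buffer of $m$ points. We ask how much any such head can improve the estimate of the $\mathcal H$-divergence, and whether the order of the two steps matters. The answer depends on the Littlestone dimension of the discriminator class. If it is finite, a frozen head of constant size reduces the error by any desired constant factor. For every other VC class, the same gain takes $n/m$ bits, up to a factor polylogarithmic in $m$. For linear and neural discriminators on real inputs, and $n$ polynomially larger than $m$, the minimax error with $B$ frozen bits is $\widetilde\Theta\big(1/\sqrt{m(1+mB/n)}\big)$. If the buffer is sampled first, constant size suffices for every VC class.

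## 1 Introduction

Adversarial domain adaptation aligns a labeled source with an unlabeled target by reducing an estimate of their $\mathcal H$-divergence [2]. In the continual setting, the source set is gone when the target arrives. A replay buffer of $m$ points remains, and it estimates the divergence with error of order $m^{-1/2}$.

Shen, Ji, Ma and Gao [1] address this error with a second, source-only discriminator head. Their algorithm trains this head on the whole source set, freezes it, and then samples the buffer. Both steps happen while the source is available, so their order looks unimportant.

We show that it can change the required memory by an unbounded factor. To correct the buffer, a head must refer to a set that can be recognized later and report its true source mass. A head computed after sampling can describe this set by pointing at buffer points. A head frozen earlier does not know which points will survive. We determine when this ignorance is costly, and what it costs.

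**Contributions**

(i) We prove a lower bound for arbitrary frozen heads. For every VC class of infinite Littlestone dimension, $B$ bits reduce the minimax error by a factor of at most $O(\sqrt{1+mB/n})$. The head is diluted by the sampling fraction $m/n$.

(ii) We match this bound, up to logarithms and for large source sets, for linear and neural discriminators. For all other VC classes of infinite Littlestone dimension, we show that $n/m$ is still the right threshold, up to logarithms.

(iii) We show that dilution disappears if the Littlestone dimension is finite, or if the buffer is sampled first. This characterizes finite Littlestone dimension among VC classes by whether the two steps can be exchanged at bounded cost.

## 2 Preliminary

**Frozen and Calibrated Heads.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. For finitely supported distributions, write $P(h)=\mathbb E_Ph$ and
$$d_{\mathcal H}(P,Q)=\sup_{h\in\mathcal H}|P(h)-Q(h)|,\qquad \rho_P(f,g)=P(f\ne g).$$
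We omit the customary factor 2. The class may be a symmetric difference class, and it may include a trainable feature extractor.

The source set $D=(x_1,\dots,x_n)$ has empirical distribution $S$. The buffer consists of $m\le n$ independent draws from $S$, with empirical distribution $\hat S$. The target $T$ is finitely supported and fully known at adaptation time. We want $d_{\mathcal H}(S,T)$, the value that an offline method would use.

A *scheme* stores a *head* of $B$ bits and later computes an estimate $\hat d(T)$ from the head, the buffer and $T$. Both phases share a free random seed, independent of the data, and computation is unrestricted.

- A **frozen** head depends only on $D$ and the seed.
- A **calibrated** head may also depend on the buffer.

A scheme has *accuracy* $\varepsilon$ if, for every $D$, with probability at least $3/4$, $|\hat d(T)-d_{\mathcal H}(S,T)|\le\varepsilon$ for all $T$ simultaneously. Let $\varepsilon_{\rm fr}(n,m,B)$ and $\varepsilon_{\rm cal}(n,m,B)$ be the infima of the attainable accuracies.

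**Discriminator Classes.** Throughout, $\mathcal H$ has VC dimension $1\le d<\infty$. Its Littlestone dimension $L$ is the supremum of the depths of complete binary trees, with nodes labeled by points, in which every path is realized by a member of $\mathcal H$.

We call $\mathcal H$ *definable* if it is a definable family in an o-minimal expansion of the real field. Halfspaces and fixed architectures with ReLU, sigmoid or softmax units are definable [6]. They have $L=\infty$ as soon as they contain the thresholds along one line.

Logarithms are natural. Constants $c,C>0$ may change between occurrences and may depend on $\mathcal H$, unless called absolute.

**Estimation from the Buffer Alone.** We use the following known results, together with the fact that Boolean combinations of two members of a class increase its VC dimension by at most a constant factor.

**Theorem 1** (Sauer's lemma and [3, 4, 5]). *Let $\mathcal G$ have VC dimension at most $v\ge1$, let $P$ be finitely supported, and let $0<\tau\le1/2$. For an absolute $C$:*

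*(a) $\mathcal G$ has at most $(m+1)^v$ patterns on $m$ points, and contains a $\tau$-cover of itself in $\rho_P$ of size at most $(C/\tau)^v$.*

*(b) If $\alpha=C\sqrt{v\log(1/\tau)/(\tau m)}\le1/3$, then with probability at least $0.99$ the empirical distribution of $m$ draws satisfies $|\hat P(g)-P(g)|\le\alpha(\hat P(g)+P(g)+\tau)$ for all $g\in\mathcal G$.*

*(c) Given at least $Cv\tau^{-1}\log(1/\tau)$ draws, with probability at least $0.99$ any two members of $\mathcal G$ that agree on them are within $\tau$ in $\rho_P$.*

By (b), the buffer alone has accuracy $C/\sqrt m$.

## 3 Methodology

### 3.1 The Head as a Control Variate

Fix $K\ge2$. Choose functions, called *anchors*, that cover $\mathcal H$ at radius $1/K$ in $\rho_S$. The head supplies an approximation $s_f$ to the source mass of each anchor $f$. Given $h$, the estimator takes the anchor $f$ closest to $h$ on the buffer and sets
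$$\tilde S(h)=\hat S(h)-\hat S(f)+s_f,\qquad \hat d(T)=\sup_{h\in\mathcal H}|\tilde S(h)-T(h)|.\tag{1}$$
The buffer now only has to measure where $h$ and $f$ differ, so the error falls by about $\sqrt K$. Each mass costs $O(\log K)$ bits, because the buffer already gives its leading digits.

### 3.2 Naming the Anchors

The difficulty is to tell the estimator which functions the anchors are. We use four methods.

(a) A calibrated head lists their labels on a few buffer points.

(b) If $L<\infty$, suitable anchors appear in a short list computed from any typical buffer. A frozen head stores their hashes.

(c) For any VC class, a frozen head can mark enough source points that a few survive in the buffer. Boosting then recovers each anchor on the entire buffer.

(d) For definable classes, the surviving marked points define the anchors themselves. A short tag on each mark lets the estimator look up all the masses.

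## 4 Theoretical Analysis

We begin with the lower bound. It also lets the head keep some source points exactly, as a support vector machine does.

**Theorem 2.** *Suppose $L=\infty$ and $n\ge6400(d+1)m$. Consider a frozen head consisting of $B$ bits and at most $s\le m$ source points of its choice, with $B'=B+s\log(n+1)\le n$. There are a source set $D$ and a single target $T$ such that, with probability greater than $1/4$,*
$$|\hat d(T)-d_{\mathcal H}(S,T)|>\frac{c}{\sqrt{m\,(1+s+mB'/n)}},$$
*where $c$ is absolute.*

**Remark.** No assumption is made on how the head is trained or used. Theorem 3 of [1] bounds the deviation of a logistic loss that itself depends on the head, so the two results do not conflict. Our hard instances come from Ramsey's theorem and need inputs of enormous precision. On a fixed finite domain, $L$ is finite.

Next we bound the cost of the four methods.

**Theorem 3.** *Let $m\ge2$ and $2\le K\le cm/\log m$. Accuracy $C\sqrt{\log K/(Km)}$ is attained by each of the following heads.*

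| | Head | Class | Bits |
|---|---|---|---|
| (a) | calibrated | any VC class | $CK^d\log K$ |
| (b) | frozen | $L<\infty$ | $CK^d\log K$ |
| (c) | frozen | any VC class | $CK^d\,(n/m)\log^3m$ |
| (d) | frozen | definable | $CK\,(n/m)\log^2m+m^C$ |

Together these theorems answer our question.

**Corollary 1.** *Fix $\eta>0$ below an absolute constant. Let $m\ge m_0(\eta,\mathcal H)$ and $n\ge6400(d+1)m$. Let $B_{\rm fr}$ and $B_{\rm cal}$ be the least sizes of frozen and calibrated heads with accuracy $\eta/\sqrt m$. With constants depending only on $\eta$ and $\mathcal H$, we have $B_{\rm cal}=O(1)$ and*
$$B_{\rm fr}=O(1)\quad\text{if }L<\infty,\qquad\qquad \frac nm\le B_{\rm fr}\le O\Big(\frac nm\log^3m\Big)\quad\text{if }L=\infty.$$

*Proof.* Take $K$ to be a large constant in Theorem 3(a)–(c). If $L=\infty$ and $B<n/m$, Theorem 2 with $s=0$ excludes accuracy $c/\sqrt{2m}$. ∎

**Remark.** Taking $K$ as large as allowed gives a gap between rates. The quantity $\lim_{B\to\infty}\sup_{n\ge m}\varepsilon_{\rm fr}(n,m,B)$ is $O(\log m/m)$ if $L<\infty$, and $\Theta(m^{-1/2})$ otherwise.

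**Corollary 2.** *If $\mathcal H$ is definable and $L=\infty$, then for $m\ge2$, $n\ge m^C$ and $0\le B\le n$,*
$$\frac{c}{\sqrt{m(1+mB/n)}}\le\varepsilon_{\rm fr}(n,m,B)\le\frac{C\log^{3/2}m}{\sqrt{m(1+mB/n)}}.$$

*Proof.* The lower bound is Theorem 2. Put $K=c_1mB/(n\log^2m)$ with $c_1$ small. If $K<2$, the buffer alone gives the upper bound. Otherwise $K$ is admissible in Theorem 3, and each term in (d) is at most $B/2$. ∎

**Remark.** The exponents in Corollary 2 do not depend on the input dimension or the architecture.

Finally, the exponent $d$ in (a) and (b) cannot be lowered.

**Proposition 1.** *For every $d$ there is a class with VC and Littlestone dimensions at most $d$ such that, for $n\ge16m$ and $B+1\le cm$,*
$$\varepsilon_{\rm fr}(n,m,B)\ge\varepsilon_{\rm cal}(n,m,B)\ge c\,m^{-1/2}(B+1)^{-1/(2d)}.$$

## 5 Related Works

**Memory in Continual Learning.** The question comes from the algorithm of [1], which has no accompanying lower bound. Chen, Papadimitriou and Peng [14] prove memory lower bounds for continual PAC learning. Xu [15] compares revealing a query before and after compression in protective regression updates. In our comparison the target always arrives last, and only the timing of the random buffer changes.

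**Coresets and Side Information.** Coresets and sketches [16] summarize a data set by objects that the encoder chooses. Here the stored points are random and unknown to a frozen encoder, as in Wyner–Ziv coding [7]. Sending masses by their residues is standard in that setting, and (1) is a standard control variate. We know of no earlier characterization of when such a summary helps uniformly over a VC class.

**Littlestone Dimension.** This dimension also characterizes private learnability [9, 10]. Passing to thresholds and applying Ramsey's theorem follows Alon, Livni, Malliaris and Moran [9]. To handle a shared seed and obtain the factor $m/n$, we combine this step with Kallenberg's representation theorem [13] and an entropy inequality of Han–Shearer type.

Lemma 5 is a variant of the rank and candidate lists of Moran and Yan [8], which follow earlier candidate lists in [11, 12]. We claim no novelty for that construction. Method (c) adapts compression by boosting [17]. Method (d) combines definable compression [20, 21] with the partition argument behind regularity lemmas for bounded VC dimension [18].

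## 6 Conclusion

A source-only head can improve on the replay buffer for every VC class. Freezing it before sampling costs a factor of about $n/m$ exactly when the Littlestone dimension is infinite.

These results concern worst-case estimation. We do not claim that the schemes are efficient or that they improve target accuracy in experiments. For arbitrary VC classes with $L=\infty$, it remains open whether $K^d$ in Theorem 3(c) can be replaced by $K$ for large $n$.

## A Proof of Theorem 2

**Lemma 1** (Shelah, Hodges; see [9]). *If $L=\infty$, then for every $N$ there are $x_1,\dots,x_N\in\mathcal X$ and $h_1,\dots,h_N\in\mathcal H$ with $h_i(x_j)=1$ exactly when $j\le i$.*

Let $\xi_A$, for finite $A\subset\mathbb N$ including $A=\emptyset$, be independent uniform variables on $[0,1]$. Write $\xi[J]=(\xi_A)_{A\subseteq J}$, listed by relative position in $J$. An array indexed by finite subsets of $\mathbb N$ is *contractable* if its law is invariant under increasing injections of $\mathbb N$.

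**Lemma 2** ([13, Theorem 7.15]). *A contractable array $(Y_J)$ with values in a finite set has the law of $(F_{|J|}(\xi[J]))_J$ for some measurable functions $F_0,F_1,\dots$.*

The next lemma is the source of the dilution.

**Lemma 3.** *Let $\Psi$ be a function of $(\xi_A)_{A\subseteq[n]}$ with at most $e^\beta$ values, and assign a set $P_a\subseteq[n]$ to each value $a$. Define*
$$g_a(I)=\mathrm{KL}\big(\mathrm{law}(\xi[I\cup P_a]\mid\Psi=a)\,\big\|\,\text{uniform}\big),\qquad g(I)=\mathbb E\,g_\Psi(I).$$
*If $I$ contains each element of $[n]$ independently with probability $p<1$, and $W_1,\dots,W_k$ are disjoint, then*
$$\sum_{j=1}^k\mathbb E\,[g(I)-g(I\setminus W_j)]\le\frac{p\beta}{1-p}.$$

*Proof.* We have $0\le g_a\le\log(1/\Pr(\Psi=a))$, so $0\le g\le\beta$.

For $i\notin I$, the increment $g_a(I\cup\{i\})-g_a(I)$ is the conditional divergence from uniform of the new coordinates given the old ones. Enlarging $I$ enlarges both sets of coordinates. By data processing and convexity, this cannot decrease the increment. So $g$ has nondecreasing increments, and
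$$g(I)-g(I\setminus W_j)\le\sum_{i\in I\cap W_j}[g(I)-g(I\setminus\{i\})].$$

Put $\phi(p)=\mathbb E\,g(I)$. Then $\phi'(p)=\sum_i\mathbb E[g(I\cup\{i\})-g(I\setminus\{i\})]$, which is nondecreasing in $p$. The sum in the lemma is at most $p\phi'(p)$, and $(1-p)\phi'(p)\le\phi(1)-\phi(p)\le\beta$. ∎

*Proof of Theorem 2.*

**Step 1: An ordered domain.** Take the points of Lemma 1. Color each $(d+1)$-subset by a pattern that $\mathcal H$ omits on it. By Ramsey's theorem, there are arbitrarily large ordered subsets on which one pattern is always omitted. An alternating string of length $2d+2$ contains every pattern of length $d+1$ as a subsequence. So on these ordered sets, every $h\in\mathcal H$ is a union of at most $d+1$ intervals, and every nonempty initial segment is realized.

**Step 2: The instances.** Set
$$p=\frac{8m}n,\qquad k=1+50s+\Big\lfloor\frac{800mB'}n\Big\rfloor,\qquad b=\big\lfloor40\sqrt{m/k}\big\rfloor,\qquad r=\Big\lfloor\frac{bn}{3200m}\Big\rfloor.$$
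Since $k\le851m$, we have $b\ge1$. Moreover,
$$r\ge2(d+1)b,\qquad 2rbk\le n,\qquad \frac rn\ge\frac1{320\sqrt{mk}}.$$
Fix disjoint intervals $W_1,\dots,W_k\subseteq[n]$ of length $2rb$.

An *instance of type* $(j,\theta)\in[k]\times\{0,1\}$ is a pair of disjoint subsets $D,E$ of the ordered set, with $|D|=n$, interleaved as follows. Each point of $D$ with rank outside $W_j$ is followed by a point of $E$ of weight $1/n$. The points with ranks in $W_j$ form $2r$ consecutive blocks, each followed by a point of $E$ of weight $b/n$.

- If $\theta=0$, all blocks have size $b$.
- If $\theta=1$, the first $r$ blocks have size $b+1$ and the others have size $b-1$.

The weights define the target $T$.

If $\theta=0$, the difference of the distribution functions of $S$ and $T$ lies in $[0,b/n]$. Hence $d_{\mathcal H}(S,T)\le(d+1)b/n\le r/(2n)$. If $\theta=1$, the initial segment ending at the $r$-th target point of the window gives $d_{\mathcal H}(S,T)\ge r/n$.

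Suppose that on every instance the error is at most $r/(5n)$ with probability at least $3/4$. It suffices to derive a contradiction.

**Step 3: A test.** Keep each point of $D$ independently with probability $p$, obtaining $I$. By the Chernoff bound, $\Pr(|I|<m)\le e^{-3m}<0.05$.

When $|I|\ge m$, we can simulate the buffer from $I$. Draw the equality pattern of $m$ uniform elements of $[n]$, and assign distinct random members of $I$ to its classes. Add this randomness to the seed. The test outputs 1 if $|I|\ge m$ and $\hat d(T)>3r/(4n)$, and otherwise outputs 0. On every instance it outputs $\theta$ with probability at least $0.7$.

**Step 4: A contractable limit.** For each subset $J$ of the ordered set, define $Y_J$, a function of the seed, to record:

- if $|J|=n$, the bits of the head for the source set $J$, and the ranks of the points it keeps;
- if $|J|\le2n$, the output of the test for every $j$, every bit string, and every way of writing $J=E\sqcup(I\cup P)$ as target support, sample and kept points, specified by relative positions.

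Larger sets record nothing. The alphabet is finite and does not depend on the ordered set. Let $\mu_U$ be the law of $(Y_J)_{J\subseteq U}$, relabeled in increasing order.

Color each $U$ by a rounding of $\mu_U$. For every $t$, repeated use of Ramsey's theorem gives a $t$-element set within which any two subsets of equal size have laws within $1/t$ in total variation. Choose a subsequence along which, for every $\ell$, the laws on the first $\ell$ points converge. The limits are consistent and define a contractable array on $\mathbb N$.

For each type, the success probability of the test is a fixed linear function of $\mu_{D\cup E}$. It therefore remains at least $0.7$ in the limit. By Lemma 2, we may now assume $Y_J=F_{|J|}(\xi[J])$.

**Step 5: The test fails.** Fix $D\subset\mathbb N$ with gaps large enough to place $E$ for every type, and identify $D$ with $[n]$ by rank. Let $\Psi$ consist of the bits of the head and the set $P$ of kept ranks. It is a function of $\xi[D]$ with at most $e^{B'}$ values.

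The output is read from $Y_{E\cup I\cup P}$. The variables $\xi_A$ with $A\cap E\ne\emptyset$ are independent of $(I,\xi[D])$. So for fixed $j$, the output is a randomized function, the same for both $\theta$, of
$$V_\theta=\big(\Psi,\ \text{the relative positions of }E,I,P,\ \xi[I\cup P]\big).$$
Thus $\mathrm{TV}(V_0,V_1)\ge0.4$ for every $j$.

Define $V'_\theta$ as follows. If $P$ meets $W_j$, it is a fixed failure symbol. Otherwise it is $V_\theta$ with every $\xi_A$ such that $A\cap W_j\neq\emptyset$ replaced by a fresh uniform variable. In the second case, given $I$ and $\Psi=a$, the chain rule shows that the divergence of $V_\theta$ from $V'_\theta$ is $g_a(I)-g_a(I\setminus W_j)$. Pinsker's and Jensen's inequalities give
$$\mathrm{TV}(V_\theta,V'_\theta)\le\Pr(P\cap W_j\ne\emptyset)+\sqrt{\tfrac12\mathbb E[g(I)-g(I\setminus W_j)]}.$$
The right side does not depend on $\theta$. By Lemma 3 and $p\le1/2$, its average over $j$ is at most $s/k+\sqrt{pB'/k}\le0.12$. Fix $j$ attaining this bound.

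Now $V'_\theta$ is generated, by the same rule for both $\theta$, from $I\setminus W_j$ and the numbers of points of $I$ in the $2r$ blocks. These are all independent. Each count has law $\mathrm{Bin}(b,p)$ when $\theta=0$ and $\mathrm{Bin}(b\pm1,p)$ when $\theta=1$. For $Z\sim\mathrm{Bin}(a-1,p)$, Jensen's inequality gives
$$\mathrm{KL}\big(\mathrm{Bin}(a-1,p)\,\|\,\mathrm{Bin}(a,p)\big)=\mathbb E\log\frac{a-Z}{a(1-p)}\le\frac p{a(1-p)}.$$
The squared Hellinger distance $\sum(\sqrt\mu-\sqrt\nu)^2$ is symmetric, subadditive over products, at most KL, and at least $\mathrm{TV}^2$. Hence $\mathrm{TV}(V'_0,V'_1)\le\sqrt{4rp/b}\le0.1$.

It follows that $\mathrm{TV}(V_0,V_1)\le0.34$, a contradiction. ∎

## B Proof of Theorem 3

Put $\tau=1/K$. In each part, the anchors belong to a VC class $\mathcal A\supseteq\mathcal H$ that depends only on $\mathcal H$. Let $\alpha=C\sqrt{K\log K/m}$, which is at most $1/3$ when $c$ is small. "First" refers to a fixed well-ordering. In each part, the failure probabilities listed sum to less than $1/4$.

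**Lemma 4.** *With probability at least $0.99$, the following hold for all choices of anchors in $\mathcal A$.*

*(i) If the anchors $\tau$-cover $\mathcal H$ and $|s_f-S(f)|\le\alpha\tau$ for each of them, then (1) has error at most $13\alpha\tau$ for every $T$.*

*(ii) If the estimator knows $f$ on the buffer, it can recover such an $s_f$ from $O(\log K)$ bits that depend only on $S(f)$.*

*Proof.* Apply Theorem 1(b) to the functions $f(1-g)$ with $f,g\in\mathcal A\cup\{0\}$. Write $\rho=\rho_S(f,g)$ and $\hat\rho=\rho_{\hat S}(f,g)$. Both $|\rho-\hat\rho|$ and $|(\hat S-S)(f-g)|$ are then at most $\alpha(\rho+\hat\rho+2\tau)$. In particular, $\hat\rho\le2\rho+\tau$ and $\rho\le2\hat\rho+\tau$.

The anchor $f$ chosen for $h$ therefore has $\hat\rho\le3\tau$ and $\rho\le7\tau$. So $|(\hat S-S)(h-f)|\le12\alpha\tau$, which gives (i).

For (ii), round $S(f)$ to a multiple $s_f$ of $\alpha\tau$, and store $s_f/(\alpha\tau)$ modulo $\lceil9K\rceil$. We have $|s_f-\hat S(f)|\le4\alpha$, while distinct multiples with the same residue are at least $9\alpha$ apart. ∎

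Since $\alpha\tau=C\sqrt{\log K/(Km)}$, it remains to name the anchors.

### B.1 Calibrated Heads

Take a $\tau/2$-cover $h_1,\dots,h_N$ of $\mathcal H$, with $N\le CK^d$. Let $Z$ be the first $\lceil CK\log K\rceil$ buffer points. Let $f_j$ be the first member of $\mathcal H$ agreeing with $h_j$ on $Z$. By Theorem 1(c), the $f_j$ form a $\tau$-cover with probability at least $0.99$. By Theorem 1(a), each pattern on $Z$ is specified by $O(\log K)$ bits. Lemma 4 proves (a). ∎

### B.2 Finite Littlestone Dimension

**Lemma 5** (after [8]). *Let $L<\infty$. There are a class $\mathcal A\supseteq\mathcal H$ of VC dimension $d$ and lists $\Lambda(Z)\subseteq\mathcal A$, for finite $Z\subseteq\mathcal X$, of size at most $(|Z|+1)^d(L+2)^L$, with the following property. For every $S$, $\epsilon>0$ and $h\in\mathcal H$, some $f\in\mathcal A$ satisfies:*

- *$\rho_S(f,h)\le L\epsilon$;*
- *$f\in\Lambda(Z)$ for every $Z$ such that any two members of $\mathcal A$ agreeing on $Z$ are within $\epsilon$ in $\rho_S$.*

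*Proof.* Call a set *small* if it has at most $L+1$ points. Let $\mathcal A$ consist of the functions that agree with some member of $\mathcal H$ on each small set. It has VC dimension $d$ and Littlestone dimension $L$, since sets of size $d+1$ and paths of depth $L+1$ are small.

For a class $\mathcal G$, let $\partial\mathcal G$ consist of all functions $\mathcal X\to\{0,1\}$ that agree with at least two members of $\mathcal G$ on each small set. This operation is monotone, and $\partial\mathcal A\subseteq\mathcal A$. So the classes $\mathcal A_j=\partial^j\mathcal A$ decrease.

If $\partial\mathcal G$ shatters a tree of depth $t\le L$, each path is realized by two members of $\mathcal G$. Appending a point where they differ shows that $\mathcal G$ shatters a tree of depth $t+1$. Hence $\mathcal A_{L+1}=\emptyset$. The *rank* of $f\in\mathcal A$ is the largest $j$ with $f\in\mathcal A_j$.

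We claim that if $\partial\mathcal G=\emptyset$ and $\mathcal G$ has Littlestone dimension at most $t$, then $|\mathcal G|\le(L+2)^t$. This is clear for $t=0$. Otherwise, for every $x$, choose $f(x)$ so that $\{g\in\mathcal G:g(x)\ne f(x)\}$ is empty or has dimension at most $t-1$. As $f\notin\partial\mathcal G$, at most one member of $\mathcal G$ agrees with $f$ on a certain small set. The others lie in at most $L+1$ of these subclasses. By induction, $|\mathcal G|\le1+(L+1)(L+2)^{t-1}$, proving the claim.

Group $\mathcal A$ by patterns on $Z$, and let $\Lambda(Z)$ contain the members of highest rank in each group. Let $\mathcal G$ be the selected part of one group. Any function in $\partial\mathcal G$ would have the same pattern and a higher rank. So $\partial\mathcal G=\emptyset$, and the size bound follows.

Finally, start at $h$ and repeatedly move to a function of higher rank within distance $\epsilon$. After at most $L$ moves, we reach an $f$ from which no move is possible. For any $Z$ as in the statement, $f$ has highest rank in its group. ∎

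Apply the lemma with $\epsilon=\tau/(2L)$ to each member of a $\tau/2$-cover. This gives $N\le CK^d$ anchors that $\tau$-cover $\mathcal H$ and depend only on $D$.

Let $Z$ be the first $\lceil CK\log K\rceil$ buffer points. By Theorem 1(c), all anchors lie in $\Lambda(Z)$ with probability at least $0.99$. The list size is at most a known integer $\lambda\le K^C$. Use the seed to hash functions independently and uniformly to $[100N\lambda]$, and store the hashes of the anchors. With probability at least $0.99$, no anchor collides with another listed function. Each hash takes $O(\log K)$ bits, so Lemma 4 proves (b). ∎

### B.3 Arbitrary VC Classes

**Lemma 6.** *At most $Q$ pairs $(x,v)\in\mathcal X\times[V]$ can be stored in $O(Q\log(2mV))$ frozen bits so that, with probability at least $0.99$, the estimator retrieves exactly the values paired with each buffer point.*

*Proof.* Hash $\mathcal X$ to $[100mQ]$ and store the set of hashed pairs. There are at most $(100emV)^Q$ such sets. The probability that some buffer point collides with a different stored point is at most $0.01$. ∎

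**Lemma 7.** *Let $q_i\ge0$ with $\sum_{i\le n}q_i\le1$. Let $0<\epsilon\le1/2$, $1\le m'\le n$, and $w=C(n/m')\epsilon^{-1}\log(1/\epsilon)$. Mark each index independently with probability $\min(1,wq_i)$, and call it heavy if $wq_i\ge1$. Draw $m'$ uniform indices. With probability at least $0.95$, any $f,g\in\mathcal A$ that agree on the drawn marked points satisfy*
$$\sum_{i\text{ not heavy}}q_i\,\mathbf 1[f(x_i)\ne g(x_i)]\le\epsilon.$$

*Proof.* Extend the draws to an infinite sequence and retain the first $\nu\sim\mathrm{Poisson}(m'/50)$. Then $\Pr(\nu>m')\le0.02$. Each index is retained independently with probability $1-e^{-m'/(50n)}\ge m'/(100n)$.

Put $\lambda=m'w/(100n)$. Each index that is not heavy is retained and marked independently, with probability at least $\lambda q_i\ge1-e^{-\lambda q_i}$. We can therefore couple these indices to contain the values of $\mathrm{Poisson}(\lambda)$ independent draws from $q$. Here heavy and missing mass is sent to a dummy point, where all functions vanish. For large $C$, there are enough draws for Theorem 1(c) with probability at least $0.99$. ∎

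Take a $\tau$-cover of $N\le CK^d$ anchors in $\mathcal A=\mathcal H$. Form $R=\lceil C\log m\rceil$ disjoint blocks of $m'=\lfloor m/R\rfloor$ buffer positions. We first assume that storage and retrieval are perfect.

For an anchor $f$, start with weights $u_1(i)=1/n$. In round $t=1,\dots,R$, mark indices with fresh randomness as in Lemma 7, using $q_i=u_t(i)/1.1^{t-1}$ and $\epsilon=0.05$. Store each marked point with the anchor's number, the round, and its label under $f$. Let $g_t$ be the first member of $\mathcal H$ consistent with the round-$t$ labels retrieved in block $t$.

Define $a_t(i)=\Pr(g_t(x_i)\ne f(x_i))$, the probability being over both marks and block, and set
$$u_{t+1}(i)=\begin{cases}0&\text{if }i\text{ is heavy in round }t,\\u_t(i)(1+a_t(i))&\text{otherwise.}\end{cases}$$
These weights are deterministic. So the head is frozen and the $g_t$ are independent. Lemma 7 gives $\sum_{i\text{ not heavy}}q_ia_t(i)\le0.1$. By induction, $\sum_iu_{t+1}(i)\le1.1^t$, which also makes the next $q$ admissible.

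At each buffer position, the estimator uses a stored label if there is one. Otherwise it takes the majority of the $g_t$ from the blocks not containing that position. These voters are independent of the index $i$ drawn there. An error requires that $i$ was never heavy and that at least $(R-1)/2$ voters are wrong. Markov's inequality, applied to $2^{\#\text{wrong voters}}$, bounds its probability by
$$2^{-(R-1)/2}\sum_iu_{R+1}(i)\le\sqrt2\,(1.1/\sqrt2)^R\le\frac1{100mN}.$$
Thus all anchors are recovered on the whole buffer with probability at least $0.99$.

The expected number of marks is at most $NRw$, where $w\le CRn/m$. With probability at least $0.99$, there are at most $100NRw$. By Lemma 6, which adds failure probability $0.01$, each costs $O(\log m)$ bits. Lemma 4 proves (c). ∎

### B.4 Definable Classes

**Lemma 8** ([19, 20], [21, Theorem 15]). *In an o-minimal structure, every definable family has finite VC dimension. For definable $\mathcal H$, there are $k\ge1$ and a definable family $(g_z)_{z\in\mathcal X^k}$ such that, for every $h\in\mathcal H$ and finite $Z$ with $|Z|\ge2$, some $z\in Z^k$ has $g_z=h$ on $Z$.*

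Identify variables in all possible ways and add the two constant functions. This gives finitely many definable families $g^1,\dots,g^J$ of arity at most $k$. Now every $h$ agrees on every finite $Z$ with some $g^\iota_z$, where $z$ consists of *distinct* points of $Z$. Let $\mathcal A$ be the union of these families and $\mathcal H$.

Put $\delta=1/(100Jkm^{k+1})$. For each family $\iota$ and coordinate $\ell$, regard $g^\iota_z(y)$ as a function of $(z_{-\ell},y)$, indexed by $z_\ell$. This is a definable family. Apply Theorem 1(a) to it, under the product of copies of $S$, to partition the source points into at most $m^C$ cells of diameter at most $\delta$. The common refinement over all $\iota,\ell$ has at most $m^C$ cells. Call the number of a point's cell its *tag*.

Let $z$ have independent coordinates of law $S$. Obtain $z'$ by independently resampling each coordinate from $S$ conditioned on its tag. Replace the coordinates one at a time. At each step, the other coordinates are independent with law $S$, and are independent of the pair being exchanged. Therefore $\mathbb E\,\rho_S(g^\iota_z,g^\iota_{z'})\le k\delta$. Define the table
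$$G^\iota(\text{tags of }z)=\mathbb E\,[S(g^\iota_z)\mid\text{tags of }z].$$
Jensen's inequality gives $\mathbb E|S(g^\iota_z)-G^\iota(\text{tags of }z)|\le k\delta$.

There are at most $Jm^k$ choices of a family and a tuple of distinct buffer positions. By Markov's inequality and a union bound, the table is within $1/m$ on all of them with probability at least $0.99$. The head stores the table to precision $1/m$, using $m^C$ bits.

Apply Lemma 7 with $q_i=1/n$, $m'=m$ and $\epsilon=\tau$. No index is heavy, since $K\le cm/\log m$. With probability at least $0.99$, there are at most $C(n/m)K\log K$ marks. Store their tags by Lemma 6, using $CK(n/m)\log^2m$ bits.

The estimator takes as anchors all $g^\iota_z$ with $z$ a tuple of distinct marked buffer points. By Lemmas 7 and 8, they $\tau$-cover $\mathcal H$ with probability at least $0.95$. The table gives their masses to within $2/m\le\alpha\tau$. Lemma 4(i) proves (d). ∎

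## C Proof of Proposition 1

Let $\mathcal X$ be the disjoint union of the spaces $\mathbb F_q^d$ over $q=2,4,8,\dots$, and let $\mathcal H$ consist of their affine hyperplanes. An online learner that predicts 1 exactly on the affine span of the past positive examples makes at most $d$ mistakes. So both dimensions are at most $d$.

Take the least $q$ with $N=q^d\ge32(B+1)$. Then $N\le m$ if $c$ is small. Put
$$a=\lfloor n/N\rfloor,\qquad t=\big\lfloor(a/8)\sqrt{N/m}\big\rfloor.$$
Since $n\ge16m$, we have $n/(32\sqrt{Nm})\le t\le a$.

Pair up the points of $\mathbb F_q^d$. For $\sigma\in\{\pm1\}^{N/2}$, give the $i$-th pair multiplicities $a+\sigma_it$ and $a-\sigma_it$. Put the remaining $n-aN$ source points at one point of another space. This defines $S_\sigma$, and the same formula with $\sigma=0$ defines $S_0$. By the Varshamov–Gilbert bound, we can choose at least $e^{N/16}$ vectors $\sigma$ with pairwise Hamming distances at least $N/8$.

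For two of them, $v=S_\sigma-S_{\sigma'}$ has sum zero and $\|v\|_2\ge t\sqrt N/n\ge1/(32\sqrt m)$. A uniformly random affine function $\ell$ has pairwise independent values, so
$$\mathbb E\Big(\sum_xv(x)\mathbf 1[\ell(x)=0]\Big)^2=\frac1q\Big(1-\frac1q\Big)\|v\|_2^2.$$
Constant functions contribute zero. Hence $d_{\mathcal H}(S_\sigma,S_{\sigma'})\ge\Delta:=1/(32\sqrt{2qm})$.

A scheme with accuracy below $\Delta/2$ recovers $\sigma$ with probability at least $3/4$, by minimizing $\hat d(S_{\sigma'})$ over the chosen vectors. On the other hand,
$$\mathrm{KL}(S_\sigma\|S_0)\le\chi^2(S_\sigma\|S_0)\le t^2/a^2\le N/(64m).$$
So the buffer, the seed and any calibrated head together carry at most $N/64+B\log2$ nats about a uniformly chosen $\sigma$. Fano's inequality gives $3N/64\le N/64+(B+1)\log2$, contradicting the choice of $N$. Thus $\varepsilon_{\rm cal}\ge\Delta/2$, and $q\le64(B+1)^{1/d}$ completes the proof. ∎
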